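\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fc}{f_\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Sharp Adaptivity under $L^p$ Loss by Balancing Empirical Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator is \emph{sharp adaptive} over a scale of function classes if, on each class, the ratio of its maximal risk to the minimax risk tends to one. Over smoothness scales, such estimators are known to exist under $L^2$ loss and not to exist under $L^\infty$ loss. We show that they exist under $L^p$ loss for every $1\le p<\infty$, over the whole H\"older scale and over Sobolev and Besov scales in the dense zone. This holds in Gaussian white noise, in regression with binary labels and in density estimation, where it covers total variation loss. Without smoothness the answer changes. For $1<p<\infty$ and general convex classes whose risks are not too small, the worst-case price of adaptation is exactly $\kappa_p=\sup_Z\|Z-\E Z\|_p/\|Z\|_p$. The same number is the optimal leading constant for aggregating arbitrary estimators in $L^p$.
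\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}

We want to learn a bounded function $f$ on $[0,1]^d$ in one of three standard models.
\begin{itemize}
\item[(W)] \emph{White noise.} We observe $dY=f\,dx+n^{-1/2}dW$.
\item[(D)] \emph{Density estimation.} We observe $X_1,\dots,X_n$, i.i.d.\ with density $f$. Here we put $Y_i=1$.
\item[(R)] \emph{Regression with binary labels.} We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$, where $X_i$ is uniform, $Y_i\in\{-1,1\}$ and $\E[Y_i|X_i]=f(X_i)$.
\end{itemize}
A bounded function is \emph{admissible} if it is a possible value of $f$ in the model at hand. By a \emph{class} we always mean a nonempty, convex, uniformly bounded set of admissible functions. We fix $p,q\in[1,\infty)$ and write
\[
R_n(\hat f,F)=\sup_{f\in F}\big(\E_f\|\hat f-f\|_p^q\big)^{1/q},\qquad M_n(F)=\inf_{\hat f}R_n(\hat f,F).
\]
Estimators may be randomized. Since the loss is convex, this does not change $M_n(F)$.

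The class containing $f$ is rarely known. One therefore looks for a single estimator with $R_n(\hat f,F)=O(M_n(F))$ for all $F$ in a scale $\FF$. This is the problem of optimal adaptation \cite{lep91,lep15}. Its sharp form asks whether knowledge of the class is asymptotically worth nothing:
\begin{equation}
\label{eq:question}
\text{is there an estimator with}\quad R_n(\hat f,F)/M_n(F)\longrightarrow1\quad\text{for every }F\in\FF\ ?
\end{equation}
For Sobolev classes the answer is positive when $p=2$, by the theorem of Efromovich and Pinsker \cite{EP84}, and negative when $p=\infty$ \cite{tsy98}. To our knowledge, for the classical smoothness scales the question has remained open for every other $p$. This includes $p=1$, which in model (D) is learning a distribution in total variation.

The H\"older balls of unknown order $s$ and unknown radius already show the two difficulties. First, the risk is of order $n^{-s/(2s+d)}$, but neither the constant nor an asymptotically minimax estimator is known. We thus have to treat the minimax estimators of the individual balls as black boxes $a_1,\dots,a_m$, and choose among them. Second, the general methods for doing so \cite{DL01,gol09} give
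\begin{equation}
\label{eq:three}
\|a_{\hat\jmath}-f\|_p\;\le\;3\min_j\|a_j-f\|_p+\text{remainder}.
\end{equation}
For $p=1$ and unrestricted $f$, no selection rule improves the factor $3$, and no estimator of any kind has a factor below $2$ \cite{BKM19,CDSS14}.

We get around these barriers by estimating the numbers $\|a_j-f\|_p$. At a resolution with $N$ cells, any estimate of $f$ carries noise of order $\sqrt{N/n}$. The distance from $f$ to a given function can be estimated with noise $\eta\sqrt{N/n}$, for an arbitrarily small $\eta>0$. So we can afford a resolution finer than the one suited to estimating $f$, and there the bias is small compared with the minimax risk. Lepskii's balancing principle finds such a resolution from the data. The constant factor lost in balancing then multiplies only a negligible term.

\medskip
{\bf Contribution:} Let
\begin{equation}
\label{eq:kappa}
\kappa_p=\sup_Z\frac{(\E|Z-\E Z|^p)^{1/p}}{(\E|Z|^p)^{1/p}},
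\end{equation}
the supremum being over real random variables with $0<\E|Z|^p<\infty$. In all three models we prove the following.
\begin{enumerate}
\item The answer to \eqref{eq:question} is positive for every $1\le p<\infty$, for the H\"older scale and for Sobolev and Besov scales in the dense zone (Theorem \ref{theo:sharp}).
\item If $f$ has some unknown smoothness $s$, the factor $3$ in \eqref{eq:three} can be replaced by $1+o(1)$, with remainder $o(n^{-s/(2s+d)})$. The candidates are arbitrary (Theorem \ref{theo:select}).
\item For $1<p<\infty$ and no smoothness, the optimal factor is $\kappa_p$, both for aggregation and for adaptation (Theorems \ref{theo:agg} and \ref{theo:lower}, Corollary \ref{cor:general}). For example, $\kappa_3\approx1.096$ and $\kappa_4\approx1.212$.
\end{enumerate}

Section \ref{sec:distances} introduces the empirical distances and bounds their error. Section \ref{sec:balancing} contains the balancing rule and the main results, and Section \ref{sec:examples} applies them to concrete scales. Earlier work and the limits of our results are discussed in Section \ref{sec:discussion}. All proofs of the results of Sections \ref{sec:distances} and \ref{sec:balancing} are in the Appendix.

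\section{Empirical Distances}
\label{sec:distances}

For $s,R>0$ and $\pi\in[1,\infty]$, let $\B(s,\pi,R)$ be the set of admissible $f$ with
\[
\|f\|_\infty\le R,\qquad \|\Delta_h^{\lfloor s\rfloor+1}f\|_\pi\le R|h|^s\quad\text{for all }h\in\mathbb R^d .
\]
Here $\Delta_h^k$ is the $k$-th difference, and the norm is taken over the points where it is defined. The \emph{dense zone} is the range $\pi(2s+d)>pd$. It contains all parameters with $\pi\ge p$. We exhaust it by the sets
\[
\Theta_\eps=\{(s,\pi,R):\ \eps\le s\le1/\eps,\ \ \pi(2s+d)\ge pd+\eps,\ \ R\le1/\eps\},\qquad \eps\in(0,1].
\]
Throughout this section $\eps$ is fixed, and all constants may depend on $\eps,p,d$.

Let $\Pi_J$ be the orthogonal projection onto the functions that are polynomials of degree at most $1/\eps$ on each dyadic cube of side $2^{-J}$. We denote its kernel by $\Pi_J(x,y)$. Fix an orthonormal basis of the range of $\Pi_1-\Pi_0$. Rescaling it to each dyadic cube of side $2^{-l}$ gives an orthonormal basis $(\psi_{lk})_k$ of the range of $\Pi_{l+1}-\Pi_l$. We put
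\[
\sigma_J=\sqrt{2^{Jd}/n},\qquad \J=\{J\in\mathbb N:\ n^{\alpha}\le2^{Jd}\le n^{1-\alpha}\},\qquad\alpha=\frac{\eps}{6d}.
\]
With this choice, $2\alpha\le d/(2s+d)\le1-2\alpha$ on $\Theta_\eps$.

We divide the data into independent \emph{blocks}. In models (D) and (R), a block of size $\nu$ consists of a Poisson$(\nu)$ number of observations, and it defines the functional
\[
L(\phi)=\nu^{-1}\sum_i Y_i\,\phi(X_i).
\]
In model (W), it is a white noise observation with $\nu$ in place of $n$, and $L(\phi)=\int\phi\,dY$. In each case $\E L(\phi)=\ip{f}{\phi}$, and the restrictions of $L$ to disjoint cubes are independent.

For an integer $K$ we use two blocks $L',L_0$ of size $n/4$ and $K$ blocks $L_1,\dots,L_K$ of size $n/(4K)$. In (W) they are produced from $Y$ by adding independent Gaussian noise, as in \cite{nem00}. In (D) and (R) they need more than $n$ observations only with probability at most $e^{-cn}$. The two propositions below refer to an unlimited supply of observations, and we account for this event afterwards.

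Let $\Lambda>0$, and let $P(u)=\sum_{k=0}^Kc_ku^k$ be the best uniform approximation of $|u|^p$ on $[-2\Lambda,2\Lambda]$ by a polynomial of degree at most $K$. For $a\in L^p$ we set
\[
U_k(x)=\frac{a(x)-L_k(\Pi_J(x,\cdot))}{\sigma_J},\qquad
T=|U_0|^p\,\one\{|U_0|>\Lambda\}+\Big(\sum_{k=0}^Kc_k\,U_1\cdots U_k\Big)\one\{|U_0|\le\Lambda\}.
\]
The \emph{empirical distance} of $a$ at resolution $J$ is
\[
\hat D_J(a)=\sigma_J\Big(\int T(x)\,dx\Big)_+^{1/p}.
\]

\begin{prop}
\label{prop:dist}
For $\eta\in(0,1)$ and $A\ge1$ there are $K$, $\Lambda$ and $n_0$ with the following property. Let $n\ge n_0$, $J\in\J$, $a\in L^p$ and $\|f\|_\infty\le1/\eps$. Then, with probability at least $1-n^{-A}$,
\[
\big|\,\hat D_J(a)-\|a-\Pi_Jf\|_p\,\big|\;\le\;\eta\,\|a-\Pi_Jf\|_p+\eta\,\sigma_J .
\]
\end{prop}

When $\pi<p$, the part $f-\Pi_Jf$ is too large to be ignored, and we estimate it separately. With $\hat\theta_{lk}=L'(\psi_{lk})$ and a parameter $\lam\ge1$, let
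\[
g_J=\sum_{l\ge J:\ 2^{ld}\le n}\ \sum_k\hat\theta_{lk}\,\one\big\{\sqrt n\,|\hat\theta_{lk}|>2\lam(l-J+1)\big\}\,\psi_{lk}.
\]

\begin{prop}
\label{prop:tail}
Let $b=\eps/(2pd+2\eps)$. For $A\ge1$ there is $C_A$, and for $\eta\in(0,\frac1{10}]$ there are further $\lam$ and $n_0$, with the following property. For $n\ge n_0$ and $(s,\pi,R)\in\Theta_\eps$ there is a deterministic $J_*\in\J$ with
\begin{equation}
\label{eq:Jstar}
\eta\,\sigma_{J_*}\le C_A\,\eta^{b}\,n^{-\frac{s}{2s+d}}
\end{equation}
such that, for every $f\in\B(s,\pi,R)$ and every $J\in\J$ with $J\ge J_*$, with probability at least $1-n^{-A}$,
\[
\|f-\Pi_Jf-g_J\|_p\le\eta\,\sigma_J .
\]
\end{prop}

\section{Balancing and Sharp Adaptivity}
\label{sec:balancing}

We begin with the notion of optimality and the conditions on the scale.

\begin{defi}
A sequence of estimators $(\hat f_n)$ is \emph{$c$-adaptive} over a family $\FF$ of classes if
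\[
\limsup_{n\to\infty}\frac{R_n(\hat f_n,F)}{M_n(F)}\le c\qquad\text{for every }F\in\FF .
\]
It is \emph{sharp adaptive} if it is $1$-adaptive.
\end{defi}

A \emph{chain} is a family of classes, of any cardinality, that is totally ordered by inclusion.

\begin{assumption}[on the scale]
\label{ass:scale}
There are countably many chains such that for every $F\in\FF$ and $t\in(0,1)$ one can find a member $G$ of one of the chains, and $f_1\in F$, with
\[
f_1+t(G-f_1)\subset F\subset G .
\]
\end{assumption}

Every countable family and every nested family satisfies this with $G=F$. The factor $t$ leaves room for a continuum of radii.

\begin{assumption}[on the smoothness]
\label{ass:smooth}
Every $F\in\FF$ is contained in some $\B(s,\pi,R)$ such that $\pi(2s+d)>pd$ and $\liminf_n n^{s/(2s+d)}M_n(F)>0$.
\end{assumption}

Now let $a_1,\dots,a_m\in L^p$ be fixed candidates, and let $D_j=\|a_j-f\|_p$. By Section \ref{sec:distances}, for every $J\ge J_*$ the number $D_j$ is likely to lie in the compact interval
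\[
I_{j,J}=\big\{D\ge0:\ |\hat D_J(a_j-g_J)-D|\le\eta D+3\eta\,\sigma_J\big\}.
\]
We do not know $J_*$, so we lower the resolution for as long as the intervals remain compatible.

\begin{defi}
\label{def:rule}
For each $j$, take the smallest $J\in\J$ for which $\bigcap_{J'\in\J,\,J'\ge J}I_{j,J'}$ is nonempty, and let $\tilde D_j$ be the left endpoint of this intersection. The selected index $\hat\jmath$ is the first minimizer of $\tilde D_j$. If the blocks need more than $n$ observations, we put $\hat\jmath=1$.
\end{defi}

\subsection{Main Results}

The first result is an oracle inequality with leading constant close to one.

\begin{theo}
\label{theo:select}
Let $1\le p<\infty$ and $\eps\in(0,1]$. There are $\eta,K,\Lambda,\lam$ and $n_0$, depending only on $\eps,p,d$, such that the following holds for $n\ge n_0$. For all $m\le n^{1/\eps}$, all $a_1,\dots,a_m\in L^p$, all $(s,\pi,R)\in\Theta_\eps$ and all $f\in\B(s,\pi,R)$, with probability at least $1-n^{-1/\eps}$,
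\[
\|a_{\hat\jmath}-f\|_p\;\le\;(1+\eps)\min_j\|a_j-f\|_p+\eps\,n^{-\frac s{2s+d}} .
\]
\end{theo}

We apply it to nearly minimax estimators computed from all but a small fraction of the data. This answers \eqref{eq:question}.

\begin{theo}
\label{theo:sharp}
Let $1\le p,q<\infty$, and let $\FF$ satisfy Assumptions \ref{ass:scale} and \ref{ass:smooth}. In each of the models (W), (D) and (R) there is a sharp adaptive sequence of estimators over $\FF$.
\end{theo}

\subsection{Without Smoothness: the Exact Price}

We now drop Assumption \ref{ass:smooth}. The constant \eqref{eq:kappa} satisfies $\kappa_1=2$, and for $1<p<\infty$ it is known \cite{fra90,mor09} that
\[
\kappa_p=\max_{0<u<1}\big(u^{p-1}+(1-u)^{p-1}\big)^{\frac1p}\big(u^{\frac1{p-1}}+(1-u)^{\frac1{p-1}}\big)^{1-\frac1p}\;\le\;2^{|1-2/p|}.
\]
It equals one only for $p=2$. Our proofs use only the definition \eqref{eq:kappa}. We write
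\[
\bar p=\max(p,2),\qquad \rho_n=n^{-1/\bar p}\log n .
\]

\begin{theo}
\label{theo:agg}
Let $1<p<\infty$, $\eps,\delta\in(0,1]$, $B\ge1$ and $m\ge2$. Given functions $a_1,\dots,a_m$ bounded by $B$, there is an estimator $\hat f$, bounded by $B$, such that for every admissible $f$ bounded by $B$, with probability at least $1-\delta$,
\[
\|\hat f-f\|_p\;\le\;(\kappa_p+\eps)\min_j\|a_j-f\|_p+C\Big(\frac{\log(m/\delta)}n\Big)^{1/\bar p}.
\]
The constant $C$ depends only on $p,\eps,B$.
\end{theo}

\begin{cor}
\label{cor:general}
Let $1<p<\infty$. Suppose that $\FF$ satisfies Assumption \ref{ass:scale} and that $\liminf_nM_n(F)/\rho_n>0$ for every $F\in\FF$. Then there is a $\kappa_p$-adaptive sequence of estimators over $\FF$.
\end{cor}

The constant $\kappa_p$ cannot be lowered in either statement.

\begin{theo}
\label{theo:lower}
Let $1\le p<\infty$ and $0\le c<\kappa_p$. The following holds in each of the three models.
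\begin{enumerate}
\item There are admissible $a_1,a_2$, bounded by $2$, and $\gamma>0$, such that for every $n$ and every estimator
\[
\sup_{\|f\|_\infty\le2}\Big(\E_f\|\hat f-f\|_p-c\min_{j=1,2}\|a_j-f\|_p\Big)\ge\gamma .
\]
\item There are classes $F_1\subset F_2$ with $\liminf_nM_n(F_1)/\rho_n>0$ and $M_n(F_2)\to0$, such that every sequence of estimators with $R_n(\hat f_n,F_1)=O(M_n(F_1))$ satisfies
\[
\limsup_{n\to\infty}R_n(\hat f_n,F_2)/M_n(F_2)>c .
\]
\end{enumerate}
\end{theo}

In particular, for $p\ne2$ Theorem \ref{theo:sharp} is false without Assumption \ref{ass:smooth}, even for two nested classes.

\section{Specific Examples}
\label{sec:examples}

Let $\fc$ be the constant $1$ in model (D) and the constant $0$ otherwise. For a seminorm $N$, $R>N(\fc)$ and $B>\fc$, consider the class
\[
F(N,R,B)=\{f\text{ admissible}:\ N(f)\le R,\ \|f\|_\infty\le B\}.
\]
Given $t<1$, take rational $R'\ge R$ and $B'\ge B$ with $(1-t)N(\fc)+tR'\le R$ and $(1-t)\fc+tB'\le B$. Then $G=F(N,R',B')$ and $f_1=\fc$ satisfy the inclusions in Assumption \ref{ass:scale}. The assumption therefore holds, with all values of $R$ and $B$ allowed, whenever the seminorms fall into countably many totally ordered families.

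\medskip
{\bf (1) H\"older classes}

For $k<s\le k+1$, with $k\ge0$ an integer, let
\[
N_s(f)=\max_{|\beta|=k}\ \sup_{x\ne y}\frac{|D^\beta f(x)-D^\beta f(y)|}{|x-y|_\infty^{s-k}} .
\]
Since $|x-y|_\infty\le1$, the seminorm $N_s$ increases with $s$ on each interval $(k,k+1]$. This gives Assumption \ref{ass:scale}. The class $F(N_s,R,B)$ lies in some $\B(s,\infty,R')$. The bound $M_n\ge c\,n^{-s/(2s+d)}$ is the classical one, obtained by adding small disjoint bumps to $\fc$, see \cite{DL01,tsy09}. This gives Assumption \ref{ass:smooth}.

\begin{cor}[from Theorem \ref{theo:sharp}]
Let $1\le p,q<\infty$. In each model there is a sequence of estimators such that, for all $s>0$, $R>0$ and $B>\fc$,
\[
R_n\big(\hat f_n,F(N_s,R,B)\big)=(1+o(1))\,M_n\big(F(N_s,R,B)\big).
\]
\end{cor}

For $p=q=1$ in model (D), this says that the worst-case expected total variation error of learning a H\"older density is asymptotically the same whether or not $s$, $R$ and $B$ are known.

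\medskip
{\bf (2) Spatially inhomogeneous smoothness}

For $s>0$ with $k\le s<k+1$, consider the Besov seminorms
\[
N_{s,\pi,r}(f)=\Big(\int_0^1\big(u^{-s}\sup_{|h|\le u}\|\Delta_h^{k+1}f\|_\pi\big)^r\,\frac{du}u\Big)^{1/r},
\]
with the usual change for $r=\infty$. They increase with $s$ for fixed $k$. The corresponding classes lie in sets $\B(s,\pi,R')$, and the same bumps give the lower bound on $M_n$.

\begin{cor}[from Theorem \ref{theo:sharp}]
Let $(\pi,r)$ range over a countable subset of $[1,\infty]^2$. There is a sharp adaptive sequence of estimators over all classes $F(N_{s,\pi,r},R,B)$ with $\pi(2s+d)>pd$.
\end{cor}

Passing to an equivalent norm can change the minimax constant, but Theorem \ref{theo:sharp} allows countably many such norms at once. For instance, we may add the balls of countably many reproducing kernel Hilbert spaces equivalent to Sobolev spaces $W^{s,2}$ with $p<2+4s/d$, such as those of Mat\'ern kernels. The estimator then adapts sharply to the kernel as well as to the radius.

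\medskip
{\bf (3) Beyond smoothness}

For $1<p\le2$, Corollary \ref{cor:general} applies to every countable or nested family of classes whose risks are at least of order $n^{-1/2}\log n$. The classes may be convex hulls of arbitrary bounded dictionaries, and their rates need not be known. The price of adaptation is at most $\kappa_p<2$.

\section{Discussion}
\label{sec:discussion}

\begin{enumerate}
\item Most of the theory of adaptation is about rates, with constants left unspecified. See \cite{lep91,lep15} for the general problem, \cite{CL05} for linear functionals over convex classes and \cite{JN21} for general seminorms. Sharp adaptation under $L^2$ loss goes back to \cite{EP84} and was extended to Besov bodies in \cite{zha05}. It can also be derived from aggregation with leading constant one \cite{nem00,RT07}, and our passage from Theorem \ref{theo:select} to Theorem \ref{theo:sharp} follows that route. Aggregation in $L^2$ rests on the fact that $\|a-f\|_2^2-\|a'-f\|_2^2$ is affine in $f$. Theorem \ref{theo:lower} shows that no assumption-free substitute exists for $p\ne2$.

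\item That the $L^p$ norm of a smooth function can be estimated slightly faster than the function itself was discovered by Lepski, Nemirovski and Spokoiny \cite{LNS99}. Switching between a plug-in estimate and an unbiased estimate of a polynomial approximation is the device of \cite{CL11,HJM20}, and \cite{HJM20} also treats unknown smoothness. Proposition \ref{prop:dist} is a version of these results. It gives up their logarithmic precision, and in return it allows an arbitrary function $a$, unknown non-Gaussian noise and a polynomially small failure probability. The level-dependent thresholds in $g_J$ follow \cite{DJ96,DJKP96}. Definition \ref{def:rule} is Lepskii's principle \cite{lep90} in the interval form of \cite{GN97}. What we add is the combination of these tools into a selection rule with constant one, and its consequence for \eqref{eq:question}.

\item The factor $3$ in \eqref{eq:three} comes from the method of Yatracos for $p=1$, see \cite{DL01}, and is due to Goldenshluger \cite{gol09} for general $p$. Bousquet, Kane and Moran \cite{BKM19} attained the factor $2$ for $p=1$ by allowing an output outside the list of candidates, matching the lower bound of \cite{CDSS14}. Their sample complexity was improved in \cite{BBEKM21}. As far as we know, the optimal factor had been determined only for $p\in\{1,2\}$ among finite $p$. Theorems \ref{theo:agg} and \ref{theo:lower} determine it for the remaining ones. The constant $\kappa_p$ and its relation to projections onto hyperplanes of $L^p$ are due to Franchetti \cite{fra90}. The iteration in Lemma \ref{lem:list} belongs to the family of arguments that repeatedly correct one violated linear test, as in \cite{BKM19,HKRR18}.

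\item Several things are not achieved here. We do not compute the minimax constants, and we give no speed for the $o(1)$ term. The selection rule is explicit, but the candidates used in Theorem \ref{theo:sharp} come from a compactness argument, so that theorem is an existence result. The estimator depends on $p$ and $q$. Finally, Theorem \ref{theo:sharp} does not cover Besov classes with $\pi(2s+d)\le pd$. In that range the loss is driven by a few narrow spikes, as it is for $p=\infty$, and we leave \eqref{eq:question} open there.
\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:distances}}

For a random variable $\xi$ we write $|\xi|_t=(\E|\xi|^t)^{1/t}$. The standard inequalities that we use are stated in Appendix \ref{app:standard}. In both proofs we put $r=2(A+1)/\alpha$, so that
\begin{equation}
\label{eq:r}
2^{-Jdr/2}\le n^{-A-1}\qquad\text{for }J\in\J .
\end{equation}

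\begin{proof}[Proof of Proposition \ref{prop:dist}]
Let $u=(a-\Pi_Jf)/\sigma_J$, $\zeta=U_0-u$ and $\beta=\eta^p$. We first work at a fixed point $x$, which we omit from the notation. The variables $U_0,\dots,U_K$ are independent with mean $u$.

The function $\Pi_J(x,\cdot)$ is bounded by $C2^{Jd}$ and is supported in the dyadic cube containing $x$. Hence \eqref{eq:moment} gives, for $t\ge1$,
\begin{equation}
\label{eq:zeta}
|\zeta|_t\le C_0(\sqrt t+t\sigma_J),\qquad |U_k-u|_t\le C_{K,t}\quad(1\le k\le K),
\end{equation}
where $C_0$ does not depend on $K$. We take $K\ge p$ and $\Lambda=4C_0\sqrt{2K}$. Since $\sigma_J\le n^{-\alpha/2}$, we have $|\zeta|_{2K}\le\Lambda/2$ once $n$ is large in terms of $K$. If $|u|>2\Lambda$, then $|U_0|\le\Lambda$ forces $|\zeta|\ge|u|/2$. By Markov's inequality,
\begin{equation}
\label{eq:wrongside}
\PP(|U_0|\le\Lambda)\le(\Lambda/|u|)^{2K}\qquad\text{if }|u|>2\Lambda .
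\end{equation}

\emph{The polynomial part.} Let
\[
W_1=\Big(\sum_{k=0}^Kc_kU_1\cdots U_k-|u|^p\Big)\one\{|U_0|\le\Lambda\}.
\]
By independence, $\E W_1=(P(u)-|u|^p)\,\PP(|U_0|\le\Lambda)$. For $|u|\le2\Lambda$, Proposition \ref{prop:poly} gives
\[
|\E W_1|\le C(2\Lambda/K)^p\le CK^{-p/2}.
\]
For $|u|>2\Lambda$, the same proposition gives $|P(u)|+|u|^p\le C\Lambda^p(|u|/\Lambda)^K$. With \eqref{eq:wrongside} we obtain $|\E W_1|\le C\Lambda^p2^{-K}$. Both bounds tend to zero as $K\to\infty$.

Moreover, independence and \eqref{eq:zeta} give
\[
|W_1|_r\le C_{K,r}(1+|u|)^K\,\PP(|U_0|\le\Lambda)^{1/r}.
\]
This is bounded uniformly in $u$, by Markov's inequality for the moment of $\zeta$ of order $Kr$.

\emph{The plug-in part.} Choose $c_\beta\in(0,1)$ such that $|\zeta|\le c_\beta|U_0|$ implies $\big||U_0|^p-|u|^p\big|\le\beta|u|^p$. If instead $|\zeta|>c_\beta|U_0|$, then both $|U_0|$ and $|u|$ are at most $2|\zeta|/c_\beta$. Therefore
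\[
\big||U_0|^p-|u|^p\big|\,\one\{|U_0|>\Lambda\}\le\beta|u|^p+W_2,\qquad W_2=(2|\zeta|/c_\beta)^p\,\one\{|\zeta|>c_\beta\Lambda\}.
\]
By \eqref{eq:zeta}, $|W_2|_r$ is bounded, and $\E W_2\le C_\beta\E|\zeta|^{p+1}/\Lambda\le C_\beta'K^{-1/2}$.

\emph{Integration.} Fix $K$ so large that $|\E W_1|+\E W_2\le\beta/2$ at every $x$. The two parts combine to
\[
\Big|\int T-\int|u|^p\Big|\le\beta\int|u|^p+\Big|\int W_1\Big|+\int W_2 .
\]
Each $\int W_i$ is the average, over the $2^{Jd}$ dyadic cubes, of the mean of $W_i$ on the cube. These means are independent, and their $r$-th moments are bounded by Minkowski's inequality. By Proposition \ref{prop:MZ} and \eqref{eq:r}, both integrals are within $\beta/4$ of their expectations, except with probability at most $Cn^{-A-1}$. This is at most $n^{-A}$ for large $n$.

On the remaining event, with $D=\|a-\Pi_Jf\|_p$, we have $|\hat D_J(a)^p-D^p|\le\eta^p(D^p+\sigma_J^p)$. The claim follows from $|y-z|\le|y^p-z^p|^{1/p}$ for $y,z\ge0$.
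\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
If $\pi>p$, then $\B(s,\pi,R)\subset\B(s,p,R)$ and $(s,p,R)\in\Theta_\eps$. So we may assume $\pi\le p$. Define the real number $J_s$ by $2^{J_s(2s+d)}=n$, and put $\varphi=n^{-s/(2s+d)}$. Then
\[
\sigma_l=\varphi\,2^{(l-J_s)d/2},\qquad 2^{-ls}=\varphi\,2^{-(l-J_s)s}.
\]

For coefficients $e=(e_k)$ at level $l$, write $[e]_p=(2^{-ld}\sum_k|e_k|^p)^{1/p}$. Let $\theta_{lk}=\ip f{\psi_{lk}}=\ip{f-\Pi_lf}{\psi_{lk}}$. Each $\psi_{lk}$ is bounded by $C2^{ld/2}$ and lives on one cube, and each cube carries a bounded number of them. With Jensen's inequality and Proposition \ref{prop:poly}, this yields
\begin{equation}
\label{eq:coef}
\Big\|\sum_ke_k\psi_{lk}\Big\|_p\le C2^{ld/2}[e]_p,\qquad 2^{ld/2}[\theta_{l\cdot}]_\pi\le C\|f-\Pi_lf\|_\pi\le C2^{-ls}.
\end{equation}

Fix $J\in\J$ with $J\ge J_s$. Put $\lam_l=\lam(l-J+1)$ and $\xi_{lk}=\sqrt n(\hat\theta_{lk}-\theta_{lk})$. We claim that the coefficient of $\psi_{lk}$ in $f-\Pi_Jf-g_J$, for $l\ge J$, has absolute value at most
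\begin{equation}
\label{eq:twoparts}
\min\Big(|\theta_{lk}|,\frac{C\lam_l}{\sqrt n}\Big)+\frac3{\sqrt n}\,|\xi_{lk}|\,\one\{|\xi_{lk}|>\lam_l,\ 2^{ld}\le n\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $2^{ld}>n$, the error is $|\theta_{lk}|\le C2^{-ld/2}\le Cn^{-1/2}$, because $f$ is bounded.
\item If $2^{ld}\le n$ and $|\xi_{lk}|\le\lam_l$, a retained coefficient has error at most $\lam_l/\sqrt n\le|\theta_{lk}|$. A discarded one has error $|\theta_{lk}|\le3\lam_l/\sqrt n$.
\item If $2^{ld}\le n$ and $|\xi_{lk}|>\lam_l$, the error is at most $(2\lam_l+|\xi_{lk}|)/\sqrt n\le3|\xi_{lk}|/\sqrt n$.
\end{itemize}

\emph{The first term of \eqref{eq:twoparts}.} Let $\gamma=\eps/(2p)$. On $\Theta_\eps$ we have $s\pi/p-(1-\pi/p)d/2\ge\gamma$. By \eqref{eq:coef}, level $l$ contributes to the $L^p$ norm at most
\[
C(\lam_l\sigma_l)^{1-\pi/p}(2^{-ls})^{\pi/p}\le C\lam_l\,\varphi\,2^{-\gamma(l-J_s)}.
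\]
The sum over $l\ge J$ is at most $C_1\lam\,\varphi\,2^{-\gamma(J-J_s)}$, for a constant $C_1\ge1$.

\emph{The second term.} Level $l$ contributes at most $C\sigma_lS_l^{1/p}$, where
\[
S_l=2^{-ld}\sum_k|\xi_{lk}|^p\,\one\{|\xi_{lk}|>\lam_l\}.
\]
For $2^{ld}\le n$, \eqref{eq:tail} gives $\PP(|\xi_{lk}|>z)\le2e^{-cz}$ for $z\ge1$. By the Cauchy--Schwarz inequality, $S_l$ is an average of $2^{ld}$ independent variables whose $|\cdot|_r$ norms are at most $\mu_l=C_re^{-c\lam_l/(2r)}$. Proposition \ref{prop:MZ} gives $\PP(S_l>2\mu_l)\le C_r2^{-ldr/2}$. By \eqref{eq:r}, these probabilities sum to at most $n^{-A}$ for large $n$. Outside these events the total contribution is at most
\[
C_r\,\sigma_J\sum_{i\ge0}2^{id/2}e^{-c\lam(i+1)/(2rp)}.
\]
This is at most $\eta\sigma_J/2$ if we take $\lam=C_A'\log(1/\eta)$ with $C_A'$ large.

\emph{Choice of $J_*$.} Define $\Delta>0$ by $2^{\Delta(\gamma+d/2)}=2C_1\lam/\eta$, and let $J_*=\lceil J_s+\Delta\rceil$. For $J\ge J_*$ the first contribution is also at most $\eta\sigma_J/2$. Since $n^{2\alpha}\le2^{J_sd}\le n^{1-2\alpha}$ and $\Delta$ does not depend on $n$ or $s$, we have $J_*\in\J$ for large $n$. Finally,
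\[
\eta\,\sigma_{J_*}\le2^{d/2}\,\eta\,(2C_1\lam/\eta)^{\frac d{d+2\gamma}}\,\varphi\le C\lam\,\eta^{2b}\varphi\le C_A\,\eta^b\varphi .\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:balancing}}

\begin{proof}[Proof of Theorem \ref{theo:select}]
Take $A=2/\eps+1$. Choose $\eta\le\frac1{10}$ so small that $w=(1+\eta)/(1-\eta)$ satisfies $w^2\le1+\eps$, and that $15C_A\eta^b\le\eps$. Take $K,\Lambda,\lam$ and $J_*$ from Propositions \ref{prop:dist} and \ref{prop:tail}.

Conditionally on $L'$, we apply Proposition \ref{prop:dist} to the functions $a_j-g_J$. For large $n$, the conclusions of both propositions hold for all $j$ and all $J\ge J_*$ in $\J$, and the blocks fit into the sample, except with probability at most
\[
(m+1)|\J|\,n^{-A}+e^{-cn}\le n^{-1/\eps}.
\]
We work on this event. For $J\ge J_*$, the number $\|a_j-g_J-\Pi_Jf\|_p$ is within $\eta\sigma_J$ of $D_j$. Hence
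\[
|\hat D_J(a_j-g_J)-D_j|\le\eta(D_j+\eta\sigma_J)+2\eta\sigma_J\le\eta D_j+3\eta\sigma_J .
\]
So $D_j\in I_{j,J}$ for all $J\ge J_*$. The intersection in Definition \ref{def:rule} therefore includes the index $J_*$, and $\tilde D_j\in I_{j,J_*}$. It follows that
\[
|\tilde D_j-D_j|\le\eta(\tilde D_j+D_j)+6\eta\sigma_{J_*}.
\]
With $\tau=6\eta\sigma_{J_*}/(1-\eta)$, this means $D_j\le w\tilde D_j+\tau$ and $\tilde D_j\le wD_j+\tau$. For every $j$ we get
\[
D_{\hat\jmath}\le w\tilde D_{\hat\jmath}+\tau\le w\tilde D_j+\tau\le w^2D_j+(1+w)\tau\le(1+\eps)D_j+15\,\eta\,\sigma_{J_*}.
\]
Now use \eqref{eq:Jstar}.
\end{proof}

The next two lemmas provide the candidates for Theorem \ref{theo:sharp}. The first shows that setting aside a small fraction of the data costs nothing asymptotically.

\begin{lem}
\label{lem:split}
Let $F,G$ be classes, $f_1\in F$ and $t\in(0,1)$, with $f_1+t(G-f_1)\subset F$. If $n'/n\to1$, then $M_{n'}(G)\le(1+o(1))\,t^{-1}M_n(F)$.
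\end{lem}

\begin{proof}
Let $f\in G$ and $f_t=f_1+t(f-f_1)\in F$. From data of size $n'$ generated by $f$ we simulate data of size $n$ generated by $f_t$.

In (W), the process $(1-t)f_1\,dx+t\,dY$ has drift $f_t$ and noise variance $t^2/n'$. For large $n$ this is at most $1/n$, and we add independent noise to make it equal to $1/n$.

In (D) and (R), the law $P_f$ of one observation is affine in $f$, so $P_{f_t}=tP_f+(1-t)P_{f_1}$. Toss $n$ coins with probability $t$ of heads, conditioned on the event $E$ that there are at most $n'$ heads. Use a data point for each head and a simulated draw from $P_{f_1}$ for each tail. The law of the result is at most $P_{f_t}^{\otimes n}/\PP(E)$, and $\PP(E)\to1$.

Apply any estimator $\hat f$ to the simulated data and return $f_1+(\hat f-f_1)/t$. Its risk on $G$ is at most $t^{-1}\PP(E)^{-1/q}R_n(\hat f,F)$, where $\PP(E)=1$ in (W).
\end{proof}

\begin{lem}
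\label{lem:chain}
Fix $n$, a chain, and $B,\varrho>0$. There is an estimator $\hat f$, bounded by $B$, such that $R_n(\hat f,G)\le\varrho$ for every member $G$ of the chain that is bounded by $B$ and has $M_n(G)<\varrho$.
\end{lem}

\begin{proof}
All laws of the data are dominated by the law $Q$ under $\fc$. We regard non-randomized estimators as elements of $L^2(Q\otimes dx)$. For $G$ as in the statement, let $\mathcal E_G$ be the set of estimators bounded by $B$ with $R_n(\hat f,G)\le\varrho$.

This set is nonempty, because clipping to $[-B,B]$ does not increase the loss. It is convex and bounded. It is also closed, by dominated convergence along almost everywhere convergent subsequences. Hence it is weakly compact. The sets $\mathcal E_G$ are totally ordered by inclusion, so they have a common point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
Enumerate the chains of Assumption \ref{ass:scale}, and fix an integer $k\ge2q$. Split the data into independent parts of sizes $n''=\lfloor n/k\rfloor$ and $n'=n-n''$.

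On the first part, compute the estimators of Lemma \ref{lem:chain} with $B=k$, for each of the first $k$ chains and each $\varrho\in\{1/n,2/n,\dots,2k\}$. This gives at most $2k^2n$ candidates. If $G$ belongs to one of these chains and is bounded by $k$, then $M_{n'}(G)\le k$. So some candidate has risk at most $M_{n'}(G)+1/n$ on $G$.

On the second part, apply Theorem \ref{theo:select} with $\eps=1/k$, conditionally on the first part. Call the result $\hat f_n^{(k)}$. Let $F\subset G\cap\B(s,\pi,R)$, with $G$ as above and $(s,\pi,R)\in\Theta_{1/k}$. The exceptional event adds at most $2k(n'')^{-k/q}$ to the risk, which is at most $1/n$ for large $n$. Also $n''\ge n/(2k)$ and $s/(2s+d)\le\frac12$. By Minkowski's inequality,
\begin{equation}
\label{eq:fixedk}
R_n(\hat f_n^{(k)},F)\le\Big(1+\frac1k\Big)\Big(M_{n'}(G)+\frac1n\Big)+\sqrt{\frac2k}\;n^{-\frac s{2s+d}}+\frac1n
\end{equation}
for all $n\ge n(k)$, where $n(k)$ does not depend on $F$ or $G$.

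Choose $k_n\to\infty$ so slowly that $n\ge n(k_n)$ for large $n$, and put $\hat f_n=\hat f_n^{(k_n)}$. Fix $F\in\FF$ and $t<1$. Take $G$ from Assumption \ref{ass:scale} and $(s,\pi,R)$ from Assumption \ref{ass:smooth}. For large $n$, \eqref{eq:fixedk} applies with $k=k_n$, and $n'/n\to1$. By Assumption \ref{ass:smooth}, the terms not involving $M_{n'}(G)$ are $o(M_n(F))$. Lemma \ref{lem:split} then gives
\[
\limsup_nR_n(\hat f_n,F)/M_n(F)\le1/t.
\]
The estimator does not depend on $t$, so we may let $t\to1$.
\end{proof}

We turn to Theorem \ref{theo:agg}, and assume $1<p<\infty$ until Corollary \ref{cor:general} is proved. For $u\in L^p\setminus\{0\}$ let
\[
\phi_u=\operatorname{sign}(u)\,|u|^{p-1}/\|u\|_p^{p-1}.
\]
This function has norm one in the dual of $L^p$, and $\ip{\phi_u}u=\|u\|_p$. The next lemma shows that one linear functional of $f$ suffices to certify that $h$ is almost as good as $a$.

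\begin{lem}
\label{lem:cert}
For $a,h,f\in L^p$ with $a\ne h$,
\[
\|f-h\|_p\le\kappa_p\|f-a\|_p+\big(\ip{\phi_{a-h}}{f-h}\big)_+ .
\]
\end{lem}

\begin{proof}
Let $u=(a-h)/\|a-h\|_p$, $y=f-a$ and $y^\perp=y-\ip{\phi_u}yu$. Under the probability measure $|u|^pdx$, the variable $Z=y/u$ has mean $\ip{\phi_u}y$. Since $\kappa_p\ge1$,
\[
\|y^\perp\|_p^p=\E|Z-\E Z|^p+\int_{\{u=0\}}|y|^p\le\kappa_p^p\,\|y\|_p^p .
\]
Put $z=\ip{\phi_u}{f-h}$. Then
\[
f-h=y^\perp+zu,\qquad y=y^\perp+(z-\|a-h\|_p)u.
\]
If $z\ge0$, the claim follows from the triangle inequality. If $z<0$, then $f-h$ is a convex combination of $y^\perp$ and $y$, so its norm is at most $\kappa_p\|y\|_p$.
\end{proof}

Let $\mathcal C$ be the set of functions bounded by $B$, and fix $a_1,\dots,a_m\in\mathcal C$ and $\beta\in(0,1)$. For $r>0$ and $h\in\mathcal C$, put $\phi^r_{j,h}=\phi_{a_j-h}$ if $\|a_j-h\|_p>\beta r$, and $\phi_{j,h}^r=0$ otherwise. Define
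\[
V_r(h,f)=\max_j\ip{\phi^r_{j,h}}{f-h}.
\]
Lemma \ref{lem:cert}, or the triangle inequality when $\phi^r_{j,h}=0$, gives
\begin{equation}
\label{eq:cert}
\|f-h\|_p\le\kappa_p\min_j\|f-a_j\|_p+\max\{V_r(h,f),\beta r\}.
\end{equation}

\begin{lem}
\label{lem:list}
There is $N=N(p,\beta)$ with the following property. For every $r>0$ there is a set $H_r\subset\mathcal C$ of at most $m^N$ functions such that, whenever $f\in\mathcal C$ and $\min_j\|a_j-f\|_p\le r$, some $h\in H_r$ satisfies $V_r(h,f)\le\beta r$.
\end{lem}

\begin{proof}
The space $L^p$ is uniformly convex. So there is $\omega=\omega(p,\beta)>0$ such that $\|y\|_p,\|y'\|_p\le1$ and $\|y-y'\|_p\ge\beta$ imply $\|(y+y')/2\|_p\le1-\omega$. Let $N_0=\lceil2/(\beta\omega)\rceil$.

Given indices $j_0,\dots,j_{N_0}$, start from $\mathcal C_0=\mathcal C$. As long as the closed convex set $\mathcal C_i$ is nonempty, let $h_i$ be its nearest point to $a_{j_0}$, and for $i<N_0$ put
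\[
\mathcal C_{i+1}=\{g\in\mathcal C_i:\ \ip{\phi^r_{j_{i+1},h_i}}{g-h_i}\ge\beta r\}.
\]
Let $H_r$ consist of all points $h_i$ obtained from all index sequences. As $m\ge2$, there are at most $m^{N_0+2}$ of them.

Given $f$, choose $j_0$ with $\|a_{j_0}-f\|_p\le r$. Suppose that $V_r(h,f)>\beta r$ for all $h\in H_r$. Then we can choose each $j_{i+1}$ so that $f\in\mathcal C_{i+1}$. The distances $d_i=\|h_i-a_{j_0}\|_p$ are then nondecreasing and at most $r$.

Since $h_{i+1}\in\mathcal C_{i+1}$, we have $\|h_{i+1}-h_i\|_p\ge\beta r\ge\beta d_{i+1}$. In particular $d_{i+1}\ge\beta r/2$. The midpoint of $h_i$ and $h_{i+1}$ lies in $\mathcal C_i$, so uniform convexity gives $d_i\le(1-\omega)d_{i+1}$. Thus $d_{i+1}-d_i\ge\omega\beta r/2$. The inequality is strict for $i=0$, because $d_0=0$ and $d_1\ge\beta r$. Summing gives $d_{N_0}>r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:agg}]
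Take $\beta=\eps/6$ and $r_l=2^lr_0$ for $l\ge0$, where $r_0=C_0(\log(m/\delta)/n)^{1/\bar p}$. Let $L$ be the empirical functional of the whole sample, and put
\[
\hat V_r(h)=\max_j\big(L(\phi^r_{j,h})-\ip{\phi^r_{j,h}}h\big).
\]
Take the smallest $l$ for which some $h\in H_{r_l}$ has $\hat V_{r_l}(h)\le2\beta r_l$, and let $\hat f$ be the first such $h$. Such an $l$ exists, because all $\phi^r_{j,h}$ vanish when $\beta r\ge2B$.

Let $z=\beta r_l<2B$. A nonzero $\phi=\phi^{r_l}_{j,h}$ equals $\phi_u$ for some $u$ with $\|u\|_\infty\le2B$ and $\|u\|_p>z$. Therefore
\[
\|\phi\|_\infty\le(2B/z)^{p-1},\qquad \|\phi\|_2^2\le(2B/z)^{\bar p-2}.
\]
For $p\le2$ the second bound holds because the $L^2$ norm is at most the dual norm. By \eqref{eq:tail},
\[
\PP\big(|L(\phi)-\ip f\phi|>z\big)\le2\exp(-c\,nz^{\bar p}),
\]
with $c=c(p,B)$. Hence $|\hat V_{r_l}(h)-V_{r_l}(h,f)|\le\beta r_l$ for all $l$ and all $h\in H_{r_l}$, except with probability at most
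\[
\sum_{l\ge0}2m^{N+1}\exp\big(-c\,4^l(\beta C_0)^{\bar p}\log(m/\delta)\big).
\]
This is at most $\delta$ if $C_0=C_0(p,\eps,B)$ is large.

On the good event, let $D=\min_j\|a_j-f\|_p$. By Lemma \ref{lem:list}, the selected $l$ has $r_l\le\max(r_0,2D)$. Also $V_{r_l}(\hat f,f)\le3\beta r_l$. Now \eqref{eq:cert} gives $\|\hat f-f\|_p\le(\kappa_p+6\beta)D+3\beta r_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
Repeat the proof of Theorem \ref{theo:sharp}, using Theorem \ref{theo:agg} with $B=k$, $\eps=1/k$ and $\delta=(n'')^{-k}$ on the second part of the data. For fixed $k$ its remainder is $O((\log n/n)^{1/\bar p})=o(\rho_n)$. So for $n\ge n(k)$, \eqref{eq:fixedk} is replaced by
\[
R_n(\hat f_n^{(k)},F)\le\Big(\kappa_p+\frac1k\Big)\Big(M_{n'}(G)+\frac1n\Big)+\frac{\rho_n}k+\frac1n .
\]
With $k=k_n\to\infty$, the terms not involving $M_{n'}(G)$ are again $o(M_n(F))$, and we conclude as before.
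\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
By approximation and scaling in \eqref{eq:kappa}, there is a random variable $Z$, uniform on a finite list $z_0,\dots,z_{\ell-1}$, such that
\[
\E Z=1,\qquad S:=|Z-1|_p>c\,S',\qquad\text{where }S':=|Z|_p\ge1 .
\]
Let $v(x)=1$ for $x_1<\frac12$ and $v(x)=-1$ otherwise. Let $Z_k(x)=z_i$ when the $k$-th digit in base $\ell$ of the fractional part of $2x_1$ is $i$. Under Lebesgue measure, $v,Z_1,Z_2,\dots$ are independent. Hence the functions $e_k=v(Z_k-1)$ are orthogonal and have mean zero, and
\[
\|e_k\|_p=S,\qquad \|e_k+v\|_p=S',\qquad\|v\|_p\le S' .
\]
Fix $\tau_0\in(0,1]$ with $\tau_0\|e_1\|_\infty\le1$. For $\tau\le\tau_0$, the functions $\fc+\tau e_k$ and $\fc-\tau v$ are admissible and bounded by $2$. By clipping, it suffices to consider estimators bounded by $2$.

Let $\mathcal L_k$ be the likelihood ratio of $\fc+\tau e_k$ with respect to $\fc$. Then $\E_{\fc}\mathcal L_k\mathcal L_{k'}$ equals $\exp(n\tau^2\ip{e_k}{e_{k'}})$ in (W), and $(1+\tau^2\ip{e_k}{e_{k'}})^n$ in (D) and (R). This is $1$ for $k\ne k'$, and at most $\exp(n)$ for $k=k'$. So the average of $\mathcal L_k$ over a finite set $I$ has variance at most $\exp(n)/|I|$. Since $\|\hat f-\fc\|_p\le3$, the triangle and Cauchy--Schwarz inequalities give
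\begin{equation}
\label{eq:key}
\max_{k\in I}\E_{\fc+\tau e_k}\|\hat f-\fc-\tau e_k\|_p\;\ge\;\tau S-\E_{\fc}\|\hat f-\fc\|_p-3\sqrt{\exp(n)/|I|}.
\end{equation}

\emph{Part 1.} Take $a_1=\fc$, $a_2=\fc-\tau_0v$ and $\tau=\tau_0$. At $f=\fc$ the quantity to be bounded equals $y=\E_{\fc}\|\hat f-\fc\|_p$. Each $\fc+\tau_0e_k$ is at distance $\tau_0S'$ from $a_2$. Letting $|I|\to\infty$ in \eqref{eq:key} shows that the supremum is also at least $\tau_0(S-cS')-y$. So we can take $\gamma=\tau_0(S-cS')/2$.

\emph{Part 2.} Let $\tau_i=\tau_0/i!$. We choose $n_1<n_2<\cdots$ and disjoint finite index sets $I_1,I_2,\dots$ recursively. First take $n_i$ so large that both of the following hold:
\begin{itemize}
\item $\rho_n\le\tau_{i+2}$ for all $n\ge n_i$;
\item at sample size $n_i$, the orthogonal projection of $f-\fc$ onto the span of $\{e_k:k\in I_1\cup\dots\cup I_{i-1}\}$ can be estimated with risk at most $\tau_{i+1}$, uniformly over $\|f\|_\infty\le2$.
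\end{itemize}
The second condition is met by the finitely many empirical coefficients, by \eqref{eq:moment}. Then take $I_i$ so large that $3\sqrt{\exp(n_i)/|I_i|}\le\tau_{i+1}S/2$. Put
\[
F_2=\fc+\operatorname{conv}\big(\{0\}\cup\{\tau_ie_k:\ i\ge1,\ k\in I_i\}\big),
\]
and define $F_1\subset F_2$ in the same way with $\tau_{i+1}e_k$ in place of $\tau_ie_k$.

For $f\in F_2$, split $f-\fc$ into the terms with index sets before $I_i$, equal to $I_i$, and after $I_i$. The first part is the projection above. The second lies in $\tau_i\operatorname{conv}(\{0\}\cup\{e_k\})$, and so within $\tau_iS'$ of $-\tau_iv$. The third has norm at most $\tau_{i+1}S$. For $f\in F_1$, the second and third parts together have norm at most $\tau_{i+1}S$. Therefore
\begin{equation}
\label{eq:Mupper}
M_{n_i}(F_2)\le\tau_iS'+(1+S)\tau_{i+1},\qquad M_{n_i}(F_1)\le(1+S)\tau_{i+1}.
\end{equation}
Since $M_n$ is nonincreasing in $n$, we get $M_n(F_2)\to0$.

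Next, \eqref{eq:key} with $\tau=\tau_{i+1}$ and $I=I_i$ gives $M_{n_i}(F_1)\ge\tau_{i+1}S/4$. For $n_i\le n\le n_{i+1}$ it follows that $M_n(F_1)\ge\tau_{i+2}S/4\ge\rho_nS/4$.

Finally, suppose that $R_n(\hat f_n,F_1)=O(M_n(F_1))$. At $n=n_i$, the risk at $\fc$ is $O(\tau_{i+1})=o(\tau_i)$ by \eqref{eq:Mupper}. So \eqref{eq:key} with $\tau=\tau_i$ gives $R_{n_i}(\hat f_{n_i},F_2)\ge\tau_i(S-o(1))$. By \eqref{eq:Mupper} again, the upper limit of the ratio is at least $S/S'>c$.
\end{proof}

\section{Standard Inequalities}
\label{app:standard}

\begin{prop}[Bernstein's inequality]
Let $B\ge\max(1,\|f\|_\infty)$. Let $L$ be the functional of a block of size $\nu$, or of a sample of fixed size $\nu$. There are absolute constants $c,C>0$ such that for bounded $\phi$, $z>0$ and $t\ge1$,
\begin{align}
\PP\big(|L(\phi)-\ip f\phi|>z\big)&\le2\exp\Big(-c\,\nu\min\Big\{\frac{z^2}{B\|\phi\|_2^2},\frac z{\|\phi\|_\infty}\Big\}\Big),\label{eq:tail}\\
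\big|L(\phi)-\ip f\phi\big|_t&\le C\Big(\sqrt{\frac{tB}\nu}\,\|\phi\|_2+\frac t\nu\,\|\phi\|_\infty\Big).\label{eq:moment}
\end{align}
\end{prop}

\begin{proof}
In (W) this is the Gaussian tail bound. In (D) and (R), the variable $\xi=Y\phi(X)$ satisfies $|\xi|\le\|\phi\|_\infty$ and $\E\xi^2\le B\|\phi\|_2^2$. The centered sum has cumulant generating function at most $\nu\,\E(e^{u\xi}-1-u\xi)$, both for a Poisson and for a fixed number of terms. Both bounds follow as in \cite[Chapter 2]{BLM13}.
\end{proof}

\begin{prop}[Marcinkiewicz--Zygmund inequality, see {\cite[Chapter 15]{BLM13}}]
\label{prop:MZ}
For $r\ge2$ and independent $\xi_1,\dots,\xi_N$,
\[
\Big|\frac1N\sum_{i=1}^N(\xi_i-\E\xi_i)\Big|_r\le C_r\,N^{-1/2}\max_i|\xi_i|_r .
\]
\end{prop}

\begin{prop}[Polynomial approximation, see \cite{DVL93,DVP88}]
\label{prop:poly}
\leavevmode
\begin{enumerate}
\item (Jackson) For $K\ge p$ there is a polynomial $Q$ of degree at most $K$ with $|Q(u)-|u|^p|\le C_pK^{-p}$ on $[-1,1]$.
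\item (Chebyshev) Every polynomial $Q$ of degree at most $K$ satisfies $|Q(u)|\le(2|u|)^K\max_{[-1,1]}|Q|$ for $|u|\ge1$.
\item (Whitney) For $1\le\pi\le\infty$ and integers $1\le k\le\lfloor1/\eps\rfloor+1$,
\[
\|f-\Pi_lf\|_\pi\le C_{\eps,d}\sup_{|h|\le2^{-l}}\|\Delta_h^kf\|_\pi .
\]
\end{enumerate}
\end{prop}

\end{document}
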